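# The Exact Value of a Trusted Curator in Private Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that selects one of $n$ agents can protect their values in two ways: the agents randomize their own reports, or a trusted curator sees the values and randomizes the selection. Azize, Molina, Richard and Perchet solved optimal stopping in the first, local, model and asked what other trust models offer. We determine how much a curator can add, for independent nonnegative values with known distributions and every pure privacy level $0<\varepsilon<\infty$. Online, with a fixed arrival order, it adds nothing. Offline, the worst-case ratio between the locally private and the centrally private prophet, over all $n$, is an explicit constant $\Gamma(\varepsilon)$. Non-interactive one-bit reports guarantee this ratio, and an example shows that no local protocol improves it, even with full interaction. The same constant is the tight ratio, over all $n$, of locally private stopping against the central prophet for i.i.d. values. It is not monotone in $\varepsilon$, and it tends to $1-1/e$ as $\varepsilon\to\infty$, although the two prophets coincide without privacy.

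## 1 Introduction

Consider a firm that hires one candidate on the basis of confidential scores. Under local differential privacy (LDP), each candidate perturbs her score before the firm sees it. Under central differential privacy, a trusted party reads all the scores, and only the identity of the selected candidate has to be private. Such a party is costly to set up, so the firm should know what it would gain.

Azize et al. [2026] introduced prophet inequalities under LDP. Their private prophet chooses one $\varepsilon$-LDP mechanism per agent, reads all the reports, and then selects. They prove that the best online rule obtains a tight fraction $(1+e^{-\varepsilon})/2$ of this prophet's value. They leave other trust models, including central privacy, open. We ask:

> *How far can private stopping and the private prophet be improved by trusting a curator? Can interaction replace that trust?*

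Throughout the paper, $0<\varepsilon<\infty$ and
$$K=e^\varepsilon,\qquad q=\frac1{K+1},\qquad p=1-q,\qquad m=\lfloor K\rfloor+1 .$$
The answer is expressed through
$$\gamma_k=\frac{1+(K^2-1)(1-p^k)}{1+(K^2-1)\min(1,kq)},\qquad \Gamma=\Gamma(\varepsilon)=\min(\gamma_m,\gamma_{m+1}).\tag{1}$$

**Contributions.** All results concern independent nonnegative values with known distributions and finite means.

1. **A limit on every local protocol.** On an i.i.d. family with $m$ or $m+1$ agents, no $\varepsilon$-LDP protocol guarantees more than a fraction $\Gamma$ of the central prophet's value. The protocol may be offline and fully interactive (Proposition 6).

2. **A matching guarantee.** On every instance, the optimal value with one non-interactive bit per agent is at least a fraction $\Gamma$ of the central prophet's value (Theorem 5). The usual ex-ante relaxation is too weak to prove this, so we derive a sharper bound on centrally private selection (Proposition 4).

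3. **Online selection.** With a fixed arrival order, a curator gives no improvement on any instance (Proposition 1). For i.i.d. values, the tight ratio of LDP stopping against the central prophet, over all $n$, is again $\Gamma$ (Theorem 7).

**Table 1.** Worst-case ratios over all $n$.

| Decision maker | Benchmark | Exact ratio | Reference |
|---|---|---|---|
| Online, local | Offline, local, non-interactive | $(1+e^{-\varepsilon})/2$ | Azize et al. |
| Online, local | Online, central | $1$ | Proposition 1 |
| Offline, local, interactive or not | Offline, central | $\Gamma(\varepsilon)$ | Theorem 5 |
| Online, local, i.i.d. values | Offline, central | $\Gamma(\varepsilon)$ | Theorem 7 |

Formula (1) gives $\Gamma=1-\varepsilon/2+O(\varepsilon^2)$ as $\varepsilon\to0$. It also gives $\Gamma>1-1/e$, with convergence to $1-1/e$ as $\varepsilon\to\infty$. The worst-case advantage of a curator is thus largest in the limit of *weak* privacy. The dependence is not monotone:
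$$\Gamma(\ln2)=\tfrac79\approx0.778,\qquad \Gamma(\ln\tfrac52)=\tfrac{268}{343}\approx0.781,\qquad \Gamma(\ln3)=\tfrac{23}{32}\approx0.719 .$$

## 2 Related Work

The closest work is Azize et al. [2026]. We use their threshold form of randomized response [Warner 1965] and their description of binary private mechanisms by three extreme points. Our hard instance consists of rare large values, as theirs do. Their guarantee against the non-private prophet also applies against the central prophet, but it vanishes as $n$ grows.

Without privacy, the tight ratio is $1/2$ for a fixed order [Krengel and Sucheston 1977] and about $0.745$ for i.i.d. values [Hill and Kertz 1982; Correa et al. 2017]. The latter constant was recently shown to be tight for order selection as well [Peng and Tang 2026; Li 2026]. Applied to posterior means, these results compare decision makers who receive the same independent reports. A curator is not restricted to such reports.

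The constant $1-1/e$ is familiar from ex-ante relaxations and the correlation gap [Chawla et al. 2010; Yan 2011]. Our protocol starts from the idea, used there, of serving agents in decreasing order of conditional value.

Separations between local and central privacy are known for learning [Kasiviswanathan et al. 2011] and for selecting a coordinate with a large population mean [Ullman 2018]. They concern sample complexity, whereas each of our candidates is a single agent.

Kairouz, Oh and Viswanath [2014] prove that when every party holds one bit, randomized response is optimal among interactive private protocols for any accuracy measure. The local half of Proposition 6 is an instance of this principle, and our direct proof uses the same factorization of transcripts. We know of no earlier determination of the ratio between the two private prophets.

## 3 Model

**Notations.** Let $\rho=p-q$ and $x_+=\max(x,0)$. Note that $p<mq\le1<(m+1)q$. An instance $\mathbf X=(X_1,\dots,X_n)$ consists of independent nonnegative variables with finite means, not all zero. Their distribution functions $F_i$ are known. The value of a procedure is the expected true value of the selected agent, with reward zero if nobody is selected.

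### 3.1 Trust Models

A randomized map $M$ on $\mathbb R_+^n$ is $\varepsilon$-DP [Dwork et al. 2006] if $\mathbb P(M(x)\in E)\le K\,\mathbb P(M(x')\in E)$ for every event $E$ and all $x,x'$ differing in one coordinate. An $\varepsilon$-LDP mechanism is an $\varepsilon$-DP map of a single value. We consider the supremum of the value over five classes.

- $\mathcal W_\varepsilon$: each agent sends one $\varepsilon$-LDP report, and a stopping rule reads the reports in the order $1,\dots,n$.
- $\mathcal L_\varepsilon$: the $\varepsilon$-LDP mechanisms are fixed in advance, and the selection uses all the reports. This is the private prophet of Azize et al.
- $\mathcal B_\varepsilon$: as for $\mathcal L_\varepsilon$, with one-bit reports.
- $\mathcal I_\varepsilon$: a coordinator queries agents adaptively, possibly repeatedly, for finitely many rounds, and then selects. The law of each message depends only on the sender's value and the transcript so far. The full transcript, including the coordinator's coins and selection, is $\varepsilon$-DP.
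- $\mathcal G_\varepsilon$: the selection is any $\varepsilon$-DP function of all the values. This is the *central prophet*.

By post-processing, $\mathcal W_\varepsilon\le\mathcal L_\varepsilon$ and $\mathcal B_\varepsilon\le\mathcal L_\varepsilon\le\mathcal I_\varepsilon\le\mathcal G_\varepsilon$.

Call $\varphi:\mathbb R_+\to[0,1]$ *admissible* if $\sup\varphi\le K\inf\varphi$ and $\sup(1-\varphi)\le K\inf(1-\varphi)$. Equivalently, reporting $1$ with probability $\varphi(x)$ and $0$ otherwise is $\varepsilon$-LDP.

### 3.2 Online Stopping with a Curator

**Proposition 1.** *Among randomized stopping times $\tau$ that observe the raw values in the order $1,\dots,n$ and are $\varepsilon$-DP, the supremum of $\mathbb E[X_\tau]$ is $\mathcal W_\varepsilon(\mathbf X)$.*

*Proof.* The probability of $\{\tau\ge i\}$ depends only on $x_1,\dots,x_{i-1}$. Fix a prefix for which it is positive, and let $\varphi(x_i)$ be the conditional probability of stopping at $i$. Privacy of the events $\{\tau=i\}$ and $\{\tau>i\}$ makes $\varphi$ admissible. Set $W_{n+1}=0$ and
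$$W_i=\sup_{\varphi\text{ admissible}}\mathbb E\big[X_i\varphi(X_i)+W_{i+1}(1-\varphi(X_i))\big].$$
Independence and backward induction give $\mathbb E[X_\tau\mid\tau\ge i,X_1,\dots,X_{i-1}]\le W_i$. An LDP rule approaches $W_1$ by using nearly optimal functions $\varphi$ and stopping at the first report $1$. Conversely, the stopping time of every LDP rule is $\varepsilon$-DP. ∎

## 4 Threshold Reports and the Central Prophet

It suffices to prove our guarantees for atomless distributions. To see this, let $X_i'=X_i+\eta U_i$, with independent $U_i$ uniform on $[0,1]$. Agents can add this noise themselves, so $\mathcal B_\varepsilon(\mathbf X)\ge\mathcal B_\varepsilon(\mathbf X')-\eta$, and likewise for $\mathcal W_\varepsilon$. A curator who sees $\mathbf X'$ can resample each $X_i$ given $X_i'$ and run a mechanism designed for $\mathbf X$. This preserves privacy, so $\mathcal G_\varepsilon(\mathbf X')\ge\mathcal G_\varepsilon(\mathbf X)$. We then let $\eta\to0$.

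**In this section and in the appendices, the distributions are atomless.**

### 4.1 One Agent

A *report with threshold $t$* is a bit $Z_i$ that equals $1$ with probability $p$ if $X_i>t$, and with probability $q$ otherwise. It is $\varepsilon$-LDP. Write
$$a_i(t)=\mathbb P(Z_i=1)=q+\rho\,\mathbb P(X_i>t),\qquad H_i(t)=\mathbb E[X_i\mid Z_i=1],\qquad B_i(t)=\mathbb E[X_i\mid Z_i=0].$$
The expectations of $X_i-t$ on the events $\{Z_i=1\}$ and $\{Z_i=0\}$ are, respectively,
$$g_i(t)=p\,\mathbb E(X_i-t)_+-q\,\mathbb E(t-X_i)_+,\qquad \bar g_i(t)=q\,\mathbb E(X_i-t)_+-p\,\mathbb E(t-X_i)_+ .$$
Both functions are continuous and strictly decreasing, and $g_i>\bar g_i$. Their respective zeros $h_i$ and $l_i$ satisfy $0<l_i<h_i$.

**Lemma 2.** *If $\varphi$ is admissible and nonzero, then $l_i\le\mathbb E[X_i\varphi(X_i)]/\mathbb E[\varphi(X_i)]\le h_i$. Moreover, $h_i\le K^2l_i$.*

**Lemma 3.** *Let $t\in[l_i,h_i]$ and $\omega_i(t)=a_i(t)/(K(1-a_i(t)))\in[K^{-2},1]$. Then $F_i(t)>0$, and:*

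*(a) $B_i(t)\le t\le H_i(t)$ and $a_i(t)(H_i(t)-t)=\int_t^{h_i}a_i$.*

*(b) $B_i(t)=\omega_i(t)H_i(t)+(1-\omega_i(t))\,\mathbb E[X_i\mid X_i\le t]$.*

*(c) If $\theta\ge t/K^2$, then $B_i(t)\ge H_i(t)/K^2+\mathbb E[(X_i-\theta)_+\mid X_i\le t]$.*

Both lemmas are proved in Appendix A. Put $\ell=\max_il_i$, and call an agent attaining this maximum the *floor agent*. Its posterior mean is at least $\ell$ after any private one-bit report. Also, $h_i\le K^2\ell$ for all $i$.

### 4.2 An Upper Bound on the Central Prophet

Define
$$V_t=\sum_{i:\,h_i>t}\big(q+\rho\,\mathbf 1\{X_i>t\}\big),\qquad u(t)=\begin{cases}1,&t<\ell,\\ \mathbb E\min(1,V_t),&t\ge\ell.\end{cases}$$

**Proposition 4.** $\mathcal G_\varepsilon(\mathbf X)\le\int_0^\infty u(t)\,dt$.

*Proof.* We use a Lagrange multiplier that depends on the realized values. Let $J_t=\mathbf 1\{V_t\le1\}$ and $\lambda=\ell+\int_\ell^\infty(1-J_t)\,dt$. A mechanism that selects $i$ with probability $\varphi_i(\mathbf X)$ has value at most
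$$\mathbb E\lambda+\sum_i\mathbb E[(X_i-\lambda)\varphi_i].$$

Fix $i$ and condition on the other values. Then $\varphi_i$ is an admissible function of $X_i$. If $h_i\le\ell$, the $i$-th term is nonpositive by Lemma 2. Otherwise $X_i-\lambda\le X_i-h_i+\int_\ell^{h_i}J_t\,dt=Y-Y'$, where
$$Y=(X_i-h_i)_++\int_\ell^{h_i}J_t\mathbf 1\{X_i>t\}\,dt,\qquad Y'=(h_i-X_i)_+-\int_\ell^{h_i}J_t\mathbf 1\{X_i\le t\}\,dt .$$
These variables satisfy $0\le Y\le(X_i-\ell)_+$ and $Y'\ge(\ell-X_i)_+$. Since $g_i(h_i)=0$,
$$R:=\mathbb E[pY-qY']=\mathbb E\int_\ell^{h_i}J_t\big(q+\rho\,\mathbf 1\{X_i>t\}\big)\,dt\ \ge0 .$$
Every function $\chi$ with values in $[q,p]$ satisfies $\mathbb E[(Y-Y')\chi]\le R$. We also have
$$\mathbb E[Y-Y']=R+\mathbb E[qY-pY']\le R+\bar g_i(\ell)\le R.$$

Let $\beta=(\sup\varphi_i-\inf\varphi_i)/\rho$ and $\alpha=\inf\varphi_i-\beta q$. Then $\varphi_i=\alpha+\beta\chi$ for such a function $\chi$, and admissibility gives $\alpha\ge0$ and $\alpha+\beta\le1$. Hence the $i$-th term is conditionally at most $R$.

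Removing the conditioning and summing over $i$ bounds the value by $\ell+\int_\ell^\infty\mathbb E[1-J_t+J_tV_t]\,dt$, as claimed. ∎

Let $\sigma(t)=\mathbb EV_t=\sum_{i:h_i>t}a_i(t)$ and $\Delta(w)=\int_w^\infty\sigma=\sum_ig_i(w)_+$. Proposition 4 implies the ex-ante bound
$$\mathcal G_\varepsilon(\mathbf X)\le w+\Delta(w)\qquad\text{for all }w\ge\ell.\tag{2}$$

## 5 Competitive Ratio Against the Central Prophet

### 5.1 Tight Ratio for Offline Selection

**Theorem 5.** *Every instance satisfies $\mathcal B_\varepsilon(\mathbf X)\ge\Gamma(\varepsilon)\,\mathcal G_\varepsilon(\mathbf X)$. For each $n\ge\lfloor e^\varepsilon\rfloor+2$, the infima over instances with $n$ agents are*
$$\inf\frac{\mathcal B_\varepsilon}{\mathcal G_\varepsilon}=\inf\frac{\mathcal L_\varepsilon}{\mathcal G_\varepsilon}=\inf\frac{\mathcal I_\varepsilon}{\mathcal G_\varepsilon}=\Gamma(\varepsilon).$$

We first give the example that limits every local protocol.

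**Proposition 6.** *Let $2\le k\le n$. Let each of $X_1,\dots,X_k$ equal $1/\eta$ with probability $\eta$ and $0$ otherwise, and let any remaining values be zero. Then $\limsup_{\eta\to0}\mathcal I_\varepsilon/\mathcal G_\varepsilon\le\gamma_k$.*

*Proof.* We first construct a central mechanism. Put $b=\min\big(\frac Kk,\,1-\frac{k-1}{kK}\big)$. If exactly one of the first $k$ values is nonzero, select that agent with probability $b$, and each other agent of $[k]$ with probability $(1-b)/(k-1)$. On all other inputs, select uniformly from $[k]$.

All these probabilities lie in $[1/(kK),K/k]$. Two neighboring inputs either have the same output law, or one of them has the uniform law. The mechanism is therefore $\varepsilon$-DP, and
$$\mathcal G_\varepsilon\ge(1-\eta)^{k-1}kb\ \longrightarrow\ \frac{1+(K^2-1)\min(1,kq)}K .$$

Now fix a local protocol. For $T\subseteq[k]$, let $P_T$ be the law of the transcript when exactly the agents of $T$ have nonzero values. Privacy gives $R_i:=dP_{\{i\}}/dP_\varnothing\in[1/K,K]$. Each message depends only on its sender's value and the past, so $dP_T/dP_\varnothing=\prod_{i\in T}R_i$. Thus $\mathbb E_\varnothing\prod_{i\in T}R_i=1$ for every $T$. Expanding the product gives $\mathbb E_\varnothing\prod_{i\le k}(K-R_i)=(K-1)^k$.

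A minimum of numbers in $[0,1]$ is at least their product. Therefore
$$\mathbb E_\varnothing\frac{K-\max_iR_i}{K-1/K}\ \ge\ \mathbb E_\varnothing\prod_{i\le k}\frac{K-R_i}{K-1/K}=p^k .$$
The value of the protocol is
$$\sum_{i\le k}\mathbb P(\text{select }i\mid X_i\ne0)\le\sum_{i\le k}P_{\{i\}}(\text{select }i)+k^2\eta\le\mathbb E_\varnothing\max_iR_i+k^2\eta .$$
This is at most $\big(1+(K^2-1)(1-p^k)\big)/K+k^2\eta$. Dividing by the central value proves the claim. ∎

Taking $k\in\{m,m+1\}$ gives the upper bounds in Theorem 5.

*Proof sketch of the guarantee (full proof in Appendix B).* A group of agents report with a common threshold. Among those who report $1$, we select the one with the largest posterior mean. For $K<2$, comparison with (2) suffices.

For $K\ge2$, we lower the threshold only until the expected number of reports $1$ reaches $mq$. The curator may still profit from values below the threshold, and Proposition 4 bounds this profit. We recover the required amount by lowering the threshold of the last agent in the group and by selecting a suitable fallback when all reports are $0$.

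**Remark.** The ex-ante bound alone cannot prove Theorem 5. Take $K=5/2$ and three Bernoulli$(1/9)$ values. Then $w+\sum_ig_i(w)_+\ge5/21$ for all $w$. Randomized response, which is optimal by Kairouz et al. [2014], has value $\frac{103}{135}\cdot\frac5{21}$. However, $\frac{103}{135}<\frac{268}{343}=\Gamma$.

### 5.2 Tight Ratio for I.I.D. Stopping

**Theorem 7.** *Every i.i.d. instance satisfies $\mathcal W_\varepsilon(\mathbf X)\ge\Gamma(\varepsilon)\,\mathcal G_\varepsilon(\mathbf X)$. The infimum of $\mathcal W_\varepsilon/\mathcal G_\varepsilon$ over all $n$ and all i.i.d. instances is $\Gamma(\varepsilon)$.*

*Proof sketch (full proof in Appendix B.5).* Tightness is Proposition 6 with $n=k$. For the guarantee, all agents use the same mechanism, and we stop at the first report $1$ or at the last agent. By symmetry, the last agent is as good a fallback as any other. A sharper estimate of its posterior mean replaces the lowered threshold.

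## 6 Conclusion and Future Work

Under pure privacy, a curator cannot improve the fixed-order stopping value of Azize et al. It improves their private prophet by a factor of exactly $1/\Gamma(\varepsilon)<e/(e-1)$ in the worst case. Neither longer messages nor interaction reduces this worst-case factor.

Two questions remain. We do not determine the offline ratio for every fixed $n\le\lfloor e^\varepsilon\rfloor+1$. Also, our protocol for non-identical distributions may return to an agent who reported $0$. We do not know whether an online rule that chooses the arrival order can guarantee $\Gamma(\varepsilon)$ without such recall.

## A Missing Proofs of Section 4

We drop the index $i$.

### A.1 Proof of Lemma 2

Since $\sup\varphi\le K\inf\varphi$,
$$\mathbb E[(X-h)\varphi]\le(\inf\varphi)\big(K\,\mathbb E(X-h)_+-\mathbb E(h-X)_+\big)=0.$$
Symmetrically, $\mathbb E[(X-l)\varphi]\ge0$.

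The numbers $h=H(h)$ and $l=B(l)$ are averages of $X$ with weights in $[q,p]$. Hence $h\le K\,\mathbb EX$ and $l\ge\mathbb EX/K$. ∎

### A.2 Proof of Lemma 3

If $F(t)=0$, then $\bar g(t)>0$, which contradicts $t\ge l$. Part (a) follows from $\bar g(t)\le0\le g(t)$ and $g'=-a$.

Let $b=\mathbb E[X\mid X\le t]$ and $\xi=\mathbb E[X\mathbf 1\{X>t\}]$. Then $aH=p\xi+qF(t)b$ and $(1-a)B=q\xi+pF(t)b$. Eliminating $\xi$ gives
$$(1-a)B=\frac aK\,H+\Big(p-\frac qK\Big)F(t)\,b .$$
The two coefficients on the right sum to $1-a$, which proves (b).

Since $H\ge b$ and $\omega\ge K^{-2}$, part (b) gives $B\ge K^{-2}H+(1-K^{-2})b$. For $0\le x\le t\le K^2\theta$, we have $(x-\theta)_+\le(1-K^{-2})x$. This proves (c). ∎

## B Missing Proofs of Section 5

Write $\mathcal G=\mathcal G_\varepsilon(\mathbf X)$, and set
$$\delta=\frac{1-\Gamma}{K^2-1},\qquad c=K^2\delta=1-\Gamma+\delta .$$
The inequalities $\gamma_k\ge\Gamma$ then read
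$$1-p^k\ge\Gamma\min(1,kq)-\delta\qquad(k=m,\ m+1).\tag{3}$$

### B.1 Inequalities for the Constant

**Lemma 8.** *Let finitely many numbers $a_i\in[q,1]$ have sum $s$.*

*(a) If $s\le mq$, then $1-\prod_i(1-a_i)\ge\Gamma s-\delta$.*

*(b) If $s\le(m-1)q$, then $1-\prod_i(1-a_i)\ge\Gamma s$.*

*The constant $c$ satisfies the following.*

*(c) $c\ge p^{m+1}$ and $c\ge p^m-\Gamma(1-mq)$.*

*(d) If $K\ge2$, then $c\ge pq$.*

*(e) If $K\ge2$, then $(p^m-c)(m+1/K)\le p^m$.*

*Proof.* (a) There are at most $m$ numbers. Padding with zeros and applying AM–GM gives $1-\prod(1-a_i)\ge1-(1-s/m)^m$. This function of $s$ is concave. It is at least $\Gamma s-\delta$ at $s=0$ and, by (3), at $s=mq$.

(b) Let $k=m-1\le K$. The same argument gives $1-\prod(1-a_i)\ge\beta s$, where
$$\beta=\frac{1-p^k}{kq}=\frac1k\sum_{j=0}^{k-1}p^j\ge\frac{1+(k-1)p^k}k\ge\frac{1+(K-1)p^k}K .$$
Consequently,
$$\Gamma\le\gamma_m=\frac{[1+(K-1)p^k]+(K^2-1)(1-p^k)}{K+(K^2-1)kq}\le\beta .$$

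(c) These are the two inequalities (3), rearranged.

(d) We have $p^m\ge(1-q)^{1/q}$, and the right side decreases in $q$. As $q\le1/3$, this gives $p^m\ge8/27$. If $q\le8/27$, then $c\ge p^{m+1}\ge pq$. Otherwise $m=3$ and $p<19/27$, so
$$c\ge p^3-1+3q=q^2(3-q)\ge\tfrac{64}{81}q\ge pq .$$

(e) Let $f=K-\lfloor K\rfloor$. Then $1-mq=fq$ and $q(m+1/K)=1+q(1/K-f)$. If $f\ge1/K$, the claim follows from $p^m-c\le qp^m$. If $f<1/K$, then by (c) it suffices to show that $\gamma_mfq(m+1/K)\le p^m$.

For $m=3$, we have $K<1+\sqrt2$ and $\gamma_3=\frac{K^2(3K+1)}{(K+1)^2(3K-2)}$. The inequality becomes $(3+1/K)^2(K-2)\le3K-2$. It holds because $\frac{49}4(K-2)\le3K-2$ for $K\le90/37$, and $1+\sqrt2<90/37$.

For $m\ge4$, we have $f(3+f)\le fK<1$, so $f<0.31$. Then
$$\gamma_mfq(m+1/K)\le f\Big(1+\frac{1/3-f}4\Big)<0.312<(3/4)^4\le p^m .\qquad∎$$

### B.2 The Common Threshold

Let $s^*=1$ if $K<2$, and $s^*=mq$ if $K\ge2$. The function $\sigma$ is nonincreasing and right-continuous, so we can define
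$$w=\min\{t\ge\ell:\sigma(t)\le s^*\}\le K^2\ell .$$
Abbreviate $a_i=a_i(w)$, $H_i=H_i(w)$ and $B_i=B_i(w)$. Taking the left limit of $\sigma$ shows that
$$w>\ell\quad\Longrightarrow\quad\sum_{i:\,h_i\ge w}a_i\ge s^*.\tag{4}$$

We will choose a set $S$ with $\{i:h_i>w\}\subseteq S\subseteq\{i:h_i\ge w\}$. Relabel it as $\{1,\dots,N\}$ with $H_1\ge\dots\ge H_N\ge w$. Here $H_i=w$ exactly when $h_i=w$. Put
$$s=\sum_{i\in S}a_i,\qquad \Pi=\prod_{i\in S}(1-a_i).$$

Let the agents of $S$ report with threshold $w$, and select the first who reports $1$. This earns $A=\sum_{i\le N}a_iH_i\prod_{j<i}(1-a_j)$, and it selects nobody with probability $\Pi$. With $S_t=\{i\in S:H_i>t\}$, integration of tails and Lemma 3(a) give
$$A=(1-\Pi)w+\int_w^\infty\Big(1-\prod_{i\in S_t}(1-a_i)\Big)dt,\qquad \Delta(w)=\int_w^\infty\sum_{i\in S_t}a_i\,dt .\tag{5}$$
Agents whose mechanism is not specified send a constant.

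### B.3 Proof of Theorem 5 for $K<2$

Here $m=2$. We first show that, for $a\in[q,p]$ and $\omega=a/(K(1-a))$,
$$\frac{(1-\omega)a^2}{\omega+2(1-\omega)a}\le1-\Gamma .\tag{6}$$
With $y=K-(K+1)a\in[0,K-1]$, the left side equals $\frac{y(K-y)}{(K+1)(1+2y)}$.

If $K\le3/2$, its derivative has the sign of $K-2y-2y^2\ge K(3-2K)\ge0$. Its maximum is then $\frac{K-1}{(K+1)(2K-1)}=1-\gamma_2$. If $K\ge3/2$, the inequality $2y(1-y)\le K-1$ bounds it by $\frac{K-1}{2(K+1)}\le\frac{K(K-1)}{(K+1)^2}=1-\gamma_3$. This proves (6).

Since $3q>1$, at most two agents have $h_i>w$. If $w=\ell$ and only one does, take $S$ to be that agent. Falling back on the floor agent then earns at least $\ell+\Delta(\ell)\ge\mathcal G$. In all other cases we can take $|S|=2$, using (4) and $a_i<1$ when $w>\ell$.

Rescale so that $H_2=1$. Let $\omega=\max(\omega_1(w),\omega_2(w))$ and $B=\max(B_1,B_2)$. Lemma 3 gives $\omega\le B\le w\le1$. By (2) and (5),
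$$A=a_1(H_1-1)+1-\Pi,\qquad \mathcal G\le a_1(H_1-1)+s+(1-s)w .$$
The common term $a_1(H_1-1)$ is nonnegative, so it suffices to compare the remaining terms.

**Case $s\ge1$.** If $s>1$, then some member of $S$ has $h_i=w$, so $w=1$. Thus $s+(1-s)w=1$ throughout this case. We have $\Pi\le1/4$ and $\omega\ge1/K$. Falling back on the agent attaining $B$ gives at least
$$1-\Pi(1-\omega)\ge1-\tfrac14(1-1/K)\ge\Gamma,$$
by (6) with $a=1/2$.

**Case $s<1$.** By (4), either $w=\ell$ or a third agent $j$ has $h_j=w$. In the first situation, fall back on the floor agent. In the second, let $j$ report with threshold $w$. Fall back on $j$ if it reports $1$, and on the agent attaining $B$ otherwise. Either fallback is worth at least $qw+p\omega$. It remains to show that
$$1-\Pi+\Pi(qw+p\omega)\ge\Gamma\big(s+(1-s)w\big).$$

With the other quantities fixed, both sides are affine in $w\in[\omega,1]$. At $w=1$, the left side is at least $1-p^3(1-K^{-2})=\gamma_3\ge\Gamma$. At $w=\omega$, the inequality reads
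$$\frac{(1-\omega)a_1a_2}{\omega+(1-\omega)(a_1+a_2)}\le1-\Gamma .$$
Raising the smaller $a_i$ to the larger leaves $\omega$ unchanged and does not decrease the fraction. Inequality (6) concludes the proof. ∎

### B.4 Proof of Theorem 5 for $K\ge2$

**Case $w=\ell$.** Take $S=\{i:h_i>\ell\}$, so that $s\le mq$, and fall back on the floor agent. By (5), Lemma 8(a), $H_1\le K^2\ell$ and (2),
$$A+\Pi\ell\ge\ell+\Gamma\Delta(\ell)-\delta(H_1-\ell)\ge\Gamma\big(\ell+\Delta(\ell)\big)\ge\Gamma\mathcal G .\tag{7}$$

**Case $w>\ell$.** Start from $\{i:h_i>w\}$ and add agents with $h_i=w$, one at a time, until $s\ge mq$. This is possible by (4). Give the label $N$ to the last agent added, if there is one. Then $s-a_N<mq\le s$. Since $q\le a_i\le p<mq$, we have $2\le N\le m$.

Put $H=H_{N-1}$. The sum $\sum_{i\in S_t}a_i$ is at most $\sigma(w)\le mq$ for $t\ge w$. For $t\ge H$, it is at most $s-a_N-a_{N-1}\le(m-1)q$. Applying Lemma 8(a) and (b) in (5) gives
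$$A\ge(1-\Pi)w+\Gamma\Delta(w)-\delta(H-w).\tag{8}$$
The next lemma bounds what remains to be earned.

**Lemma 9.** *Suppose that $K\ge2$, $2\le N\le m$, $s\ge mq$, and (8) holds with some $H\le K^2\ell$. Let $D=\Pi-c$. Then $D\le q\Pi$, and:*

*(a) If $D\le0$, then $\Gamma\mathcal G\le A+\Pi\ell$.*

*(b) If $D>0$, and $\theta\in[\ell,w]$ satisfies $\theta\ge h_j$ for all $j\notin S$, then*
$$\Gamma\mathcal G\le A+\delta H+D\theta+D\sum_{i\le N}r_i,\qquad\text{where } r_i=\mathbb E[(X_i-\theta)_+\mid X_i\le w].$$

*Proof.* AM–GM gives $\Pi\le p^m$. By Lemma 8(c), $c\ge p\Pi$, that is, $D\le q\Pi$. Since $1-\Pi+\delta=\Gamma-D$, inequality (8) reads
$$(\Gamma-D)w+\Gamma\Delta(w)\le A+\delta H .\tag{9}$$
If $D\le0$, then (2) and (9) give $\Gamma\mathcal G\le A+\delta H+Dw\le A+c\ell+D\ell$. This proves (a).

For (b), let $\Phi=\prod_{i\le N}F_i(w)$. If all values in $S$ are at most $w$, then all reports are $0$ with probability $p^N$. Otherwise this happens with probability at most $qp^{N-1}\le pq\le c$, by Lemma 8(d). Lemma 8(a), applied to $N$ copies of $q$, gives $p^N\le c+\Gamma(1-Nq)$. Averaging over the two events yields
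$$D\le\Gamma(1-Nq)\Phi .$$

For $t\in[\theta,w)$, the agents with $h_i>t$ are exactly those of $S$. When all their values are at most $t$, we have $V_t=Nq\le1$. Writing $y_i(t)=\mathbb P(X_i>t\mid X_i\le w)$, we obtain
$$\Gamma(1-u(t))\ge\Gamma(1-Nq)\,\Phi\prod_{i\le N}(1-y_i(t))\ge D\Big(1-\sum_{i\le N}y_i(t)\Big).$$
Use $u\le1$ below $\theta$ and $u\le\sigma$ above $w$. Since $\int_\theta^wy_i=r_i$, Proposition 4 gives
$$\Gamma\mathcal G\le\Gamma w-D(w-\theta)+D\sum_{i\le N}r_i+\Gamma\Delta(w).$$
Inequality (9) now proves (b). ∎

If $D\le0$, falling back on the floor agent suffices. Suppose that $D>0$, and set
$$B=\max_{i<N}B_i,\qquad \theta=\max\big(\{\ell,B\}\cup\{h_j:j\notin S\}\big)\in[\ell,w].$$
Agents $1,\dots,N-1$ keep the threshold $w$, while agent $N$ uses the threshold $\theta$. Select the first of them who reports $1$. If all report $0$, apply the first of the following rules that fits.

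- If $\theta=B$, select the agent attaining $B$.
- If $\theta=\ell$, select the floor agent.
- Otherwise $\theta=h_j$ for some $j\notin S$, whom we assign the threshold $h_j$ in advance. Select $j$ if it reports $1$, and the agent attaining $B$ if not.

This protocol is non-interactive and uses one bit per agent. In every case, the fallback is worth at least $v=q\theta+pB\le\theta$.

Agent $N$ is reached with probability $\Pi'=\prod_{i<N}(1-a_i)\le p$. Given that it is reached, the protocol earns at least
$$a_NH_N+(1-a_N)v+\rho\,\mathbb E\big[(X_N-v)\mathbf 1\{\theta<X_N\le w\}\big].$$
The last term is at least $\rho F_N(w)r_N=(1-a_N-q)r_N$. As $q\Pi'\le pq\le c$, the total value is at least
$$A+\Pi v+(\Pi-q\Pi')r_N\ \ge\ A+\Pi v+Dr_N .$$

From $D\le q\Pi$ and $\theta\ge B$, we get $\Pi v\ge D\theta+cB$. Since $\theta\ge\ell\ge w/K^2$, Lemma 3(c) gives $cB\ge\delta H+c\max_{i<N}r_i$. Finally, $c=\Pi-D\ge KD\ge(N-1)D$. The value is therefore at least
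$$A+\delta H+D\theta+D\sum_{i\le N}r_i\ \ge\ \Gamma\mathcal G,$$
by Lemma 9(b). Together with Section B.3 and Proposition 6, this proves Theorem 5. ∎

### B.5 Proof of Theorem 7

Tightness follows from Proposition 6 with $n=k\in\{m,m+1\}$. For the guarantee, the case $n=1$ is trivial, so let $n\ge2$.

Drop the indices, noting that $\ell=l$, and take $S=[n]$. Stopping at the first report $1$, or at the last agent, earns $A+\Pi B$, where $B\ge\ell$.

**Case $n\ge m+1$.** Use the threshold $h$. Then $H=h$, $B\ge h/K^2$ and $\Pi\le p^{m+1}$. The value is at least $h\big(1-p^{m+1}(1-K^{-2})\big)=\gamma_{m+1}h$. By (2), $\mathcal G\le h$.

**Case $n\le m$ and $K<2$.** Then $n=2$, and Section B.3 applies. There is no third agent, and the last agent serves as either of the remaining fallbacks.

**Case $n\le m$ and $K\ge2$.** Use the threshold $w$ of Section B.2. If $w=\ell$, then (7) applies. Otherwise $s\ge mq$ by (4). Inequality (8) then holds with the common value $H$: for $w<h$ it follows from (5) and Lemma 8(a), and for $w=h$ it is an equality. So Lemma 9 applies, and part (a) settles the case $D\le0$.

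For $D>0$, take $\theta=\ell$ and let $r$ be the common value of the $r_i$. By Lemma 9(b), we must show that
$$\Pi B\ge\delta H+D\ell+Dnr .$$
Let $z=1-a\in[q,p]$. Since $\bar g(\ell)=0$,
$$z(B-\ell)=\mathbb E\big[(X-\ell)(q+\rho\mathbf 1\{X\le w\})\big]=\bar g(\ell)+\rho F(w)r=(z-q)r .$$
Combining this identity with Lemma 3(c),
$$\Pi B=cB+DB\ge\delta H+cr+D\ell+D(1-q/z)r .$$
It therefore suffices to prove that $D(n+q/z)\le\Pi$.

If $n<m$, then $n+q/z\le m\le1/q$, and the claim follows from $D\le q\Pi$. If $n=m$, then $\Pi=z^m$, and the claim is equivalent to
$$(m-1)z^m+qz^{m-1}\le c\,(m+q/z).$$
The left side increases in $z$ and the right side decreases. It is thus enough to check $z=p$, which is Lemma 8(e). ∎
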